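# Recovery of Vertex Orderings When Some Nodes Collude

Claude

*Autonomous unpublished manuscript*

***Abstract*—The arrival order of the nodes of a preferential attachment graph cannot be recovered from its structure, even approximately, and it has been suggested that this protects their privacy. We determine how far this impossibility extends when $k$ of the $n$ nodes collude: they watch the graph grow, share a random key with the estimator, and choose their own $m$ edges freely. For fixed $m\ge3$ and $\delta>0$, and $k\le(1/m-\delta)n$, the smallest Kendall $\tau$ risk that a coalition can achieve is $\Theta(n^{2-(m-1)k/(n-k)})$. Thus the known $\Theta(n^2)$ bound survives exactly when $k=O(n/\log n)$. Exact recovery has a threshold at $k=n/m\pm O(n/\log n)$. The lower bounds hold for all adaptive coalitions, and the matching constructions leave the distribution of the graph exactly unchanged. The construction for approximate recovery runs in expected polynomial time, given oracle access to the key.**

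## I. Introduction

Magner, Grama, Sreedharan and Szpankowski [1] asked how well the arrival order of the nodes of a growing graph can be inferred from one relabeled snapshot. Their answer for preferential attachment with $m\ge3$ edges per node is negative: exact recovery fails with high probability, and every estimator misorders $\Theta(n^2)$ pairs. They suggest that such bounds may serve as privacy guarantees in social networks, and remark that the symmetry hypothesis behind them can be relaxed.

A privacy guarantee should not depend on every participant following the model. In this work, we let $k$ nodes deviate from it and ask how large $k$ can be before the bounds of [1] fail. A deviating node creates only $m$ edges, so $o(n)$ of them can directly mark only $o(n)$ others. Nevertheless, for $m\ge3$, any $k\gg n/\log n$ is enough to order almost all pairs. We find the risk up to constant factors for $k\le(1/m-\delta)n$, and we locate the threshold for exact recovery. An auditor without the coalition's key cannot detect the attack, even with the full history of the graph.

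Earlier work on arrival order assumes that all nodes follow the model. This includes the partial order estimators of [2] and the risk bounds for trees in [3], [4]. The closest attack is that of Backstrom, Dwork and Kleinberg [5], who plant accounts that expose edges among selected targets adjacent to them. Eppstein et al. [6] watermark a finished graph by flipping edges. Neither work concerns arrival order, and we know of no earlier bounds for the problem studied here.

Our construction uses several known devices:

- sampling by exponential races, as in the Poisson functional representation [7] and in the distortion-free watermarks of Aaronson and of [8];
- sequential decoding of random tree codes [9];
- hashed membership filters combined with retrieval by random linear equations [10], [11].

## II. Main results

Throughout, $m$ and $\delta\in(0,1/2)$ are fixed, $n$ is sufficiently large, and logarithms are binary. The positive constants $c,C,C_0,\dots$ depend only on $m$.

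### A. Formulation of the inference problem

We use the model $\mathcal{PA}(m;n)$ of [12]. The graph $G_1$ is a single node with $m$ loops, and has degree $2m$. Node $t+1$ chooses $m$ *parents* independently, taking $u\in[t]$ with probability $\deg_t(u)/(2mt)$. We write $G=G_n$. (The variant in [1] instead updates degrees after each edge.)

**Definition 1** (Coalition)**.** *A $k$-coalition consists of a random key, drawn before the graph starts to grow, and a rule. At each time $t\ge2$, the rule uses the key and $G_{t-1}$ to decide whether node $t$ is a* member*, and if so chooses its multiset of $m$ parents in $[t-1]$. There are at most $k$ members. The other nodes $t\ge2$ are* honest*: they follow preferential attachment, using fresh randomness. The coalition is* invisible *if $G$ has exactly the law $\mathcal{PA}(m;n)$.*

As in [1], an adversary then applies a permutation $\pi$ to the labels. The *oblivious* adversary chooses it uniformly at random. The estimator sees $\pi(G)$ and the key, and guesses $\pi^{-1}$. It is not told which labels belong to members.

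The distortion $d_e$ is the indicator of a wrong guess. The distortion $d_a$ is the Kendall $\tau$ distance, that is, the number of misordered pairs of nodes. We write $R_k(d)$ for the infimum, over $k$-coalitions, of the minimax risk under $d$. The setting of [1] is $k=0$. Our bounds are in terms of

$$\theta=\frac{(m-1)k}{n-k},$$

which is less than 1 exactly when $k<n/m$.

### B. General lower bounds

**Theorem 1** (Lower bound for every coalition)**.** *Let $m\ge1$, $k\le n/2$, $h=n-k-1$ and $A=4e^{2m+1}$. Against the oblivious adversary, every $k$-coalition and estimator satisfy, for every integer $\Delta\ge0$,*

$$\mathbb P[d_a\le\Delta]\le\binom{\Delta+h}{h}\frac{A^n\,n^{(m-1)k}}{h!}.\tag{1}$$

*In particular:*

*(a) If $\theta\le1-\delta$, then $d_a\ge c\,n^{2-\theta}$ with probability at least $1-2^{-h}$.*

*(b) If $k\le n/m-Cn/\log n$, then exact recovery has probability at most $2^{-n}$.*

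For trees ($m=1$) we have $\theta=0$, so even half of the nodes cannot reduce the order of the risk.

### C. Matching constructions

Call a set $T\subseteq\{2,\dots,n\}$ of $k$ times *balanced* if every interval $I\subseteq[n]$ of at least $n^\delta$ integers satisfies

$$\Big||T\cap I|-\frac kn|I|\Big|\le\frac{|I|}{\log n}.$$

Evenly spaced sets are balanced. By Hoeffding's inequality, so is a uniformly random set, with high probability.

**Theorem 2** (An efficient invisible coalition)**.** *Let $m\ge3$ and $k\le2n/5$. Let $T$ be a balanced set of $k$ times, with $n$ and $T$ known in advance. In each case below there are an invisible coalition with member set $T$ and an estimator such that, with probability $1-O(n^{-2})$, the conclusion holds for all $\pi$.*

*(a) If $\theta\le1-\delta$, then $d_a\le Cn^{2-\theta}$.*

*(b) If $k\ge n/m+Cn/\log n$, then all but $O(n^\delta)$ nodes are assigned their exact arrival times.*

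*The key consists of tables of independent random variables. The rule and the estimator run in expected polynomial time, counting a table lookup or an operation on reals as one step.*

**Theorem 3** (Exact recovery)**.** *Let $m\ge3$ and $k\ge n/m+Cn/\log n$. There are an invisible $k$-coalition, whose members arrive last, and an estimator, using exhaustive search, that with probability $1-o(1)$ recovers $\pi^{-1}$ for all $\pi$.*

Together, the theorems give the following.

**Corollary 1.** *Let $m\ge3$. Uniformly for $k\le(1/m-\delta)n$,*

$$R_k(d_a)=\Theta\big(n^{2-(m-1)k/(n-k)}\big).$$

*Hence $R_k(d_a)=\Theta(n^2)$ if and only if $k=O(n/\log n)$. Furthermore, $R_k(d_e)\to1$ for $k\le n/m-Cn/\log n$, and $R_k(d_e)\to0$ for $k\ge n/m+Cn/\log n$.*

For example, if $m=3$ and every fifth node colludes, the optimal risk is $\Theta(n^{3/2})$. The key is needed only for invisibility. By averaging, we may fix its value and obtain an ordinary random graph model in the sense of [1], with the same risk bound, in which all but $k$ nodes follow preferential attachment.

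### D. Connection to information content of graph structures

The exponent has an informal explanation. The structure of a preferential attachment graph has entropy about $(m-1)\log n$ per node [12]. A member likewise spends $m\log n$ bits on its edges, but loses $\log n$ of them because the members are observed in no particular order. The same loss occurs in DNA storage [13].

The coalition can therefore send about $(m-1)k\log n$ bits, and the order of its own members comes free with the decoding. This leaves $\theta\log n$ bits for each of the other $n-k$ nodes, enough to place it in a window of $n^{1-\theta}$ times.

## III. Proofs

### A. Proof of Theorem 1

We may assume that there are exactly $k$ members, since spare members can arrive last and imitate honest nodes using an enlarged key. Condition on the key, so that the rule is deterministic.

Reveal to the estimator, and condition on, the label $o$ of node 1, the set $U$ of the $h$ honest labels, and the set $M$ of the $k$ member labels. Reveal also the multiset $y_v$ of parents of each label $v\ne o$. Write $y=(y_U,y_M)$, and let $\sigma$ be the true order on $U$.

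Counting inversion tables shows that at most $\binom{\Delta+h}{h}$ orders on $U$ lie within distance $\Delta$ of a given one. So (1) follows once we prove

$$\sum_y\max_\sigma\mathbb P[y,\sigma]\le A^nn^{(m-1)k}/h!.\tag{2}$$

Call an ordering of all labels *compatible* with $(y,\sigma)$ if it begins with $o$, induces $\sigma$ on $U$, and turns $y$ into a possible history whose members are $M$. Given $G$, the labels within $U$ and within $M$ are assigned uniformly. Hence $\mathbb P[y,\sigma]$ is $1/(h!\,k!)$ times the sum, over compatible orderings, of the probability of the resulting history.

*a) The number of compatible orderings:* Let $n_z$ be the number of $v\in M$ with $y_v=z$. Build a random ordering from left to right, consulting the rule at each step. If it calls for an honest node, take the next one in $\sigma$. If it calls for a member with parents $z$, take a uniformly random unused $v\in M$ with $y_v=z$. Abort if the step is impossible. Each compatible ordering is produced with probability exactly $1/\prod_zn_z!$, so there are at most $\prod_zn_z!$ of them.

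*b) The probability of one history:* Let $a(z)$ be the number of sequences with multiset $z$. Let $h_u$ be the number of times that honest nodes choose $u$, and let $d_u$ be the final degree of $u$. The $i$th honest node sees total degree at least $2mi$. Also $d_u^{h_u}\le e^{d_u}h_u!$ and $\sum_ud_u=2mn$. So the history has probability at most

$$w(y_U):=\frac{e^{2mn}}{(2m)^{mh}(h!)^m}\prod_{v\in U}a(y_v)\prod_uh_u!.$$

*c) Summation:* Grouping sequences of $mh$ labels by their counts $(h_u)$ gives

$$\sum_{y_U}\prod_va(y_v)\prod_uh_u!=(mh)!\binom{mh+n-1}{n-1}\le m^{mh}(h!)^m2^{mh+n}.$$

Thus $\sum_{y_U}w(y_U)\le(2e^{2m})^n$. Next, $\sum_{y_M}\frac1{k!}\prod_zn_z!$ is the number of multisets of size $k$ drawn from at most $n^m$ types. This is at most $(2n^m)^k/k!\le(2e)^nn^{(m-1)k}$. Multiplying the two bounds proves (2).

Finally, use $h\ge n/3$, $h!\ge(h/e)^h$ and $(m-1)k/h=\theta+\theta/h$. The right side of (1) is then at most

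$$\big[6e^2A^3(1+3\Delta/n)\,n^{\theta-1}\big]^h.$$

Taking $\Delta=\lfloor cn^{2-\theta}\rfloor$ with $c$ small gives (a). For $\Delta=0$, the right side of (1) is at most $(3eA)^nn^{mk-n+1}$, which gives (b). □

### B. Proof of Theorem 2

We first give the nodes names that survive relabeling. We then build a channel from the members to the estimator, and use it to describe which names arrived in each window of time.

*a) Names:* Node 1 has name $\nu(1)=\emptyset$. The name $\nu(t)$ of any other node is the multiset of its parents' names. Names are fixed at birth.

They can also be computed from $\pi(G)$ by peeling [2]. Node 1 is recognized by its loops. Any other node has degree $m$ exactly when it has no children, and then its edges lead to its parents. We delete such a node and repeat. A name is stored in polynomial space by listing the distinct names nested in it, sorted by depth and then lexicographically, each as a list of pointers to earlier ones.

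Let $D_t(x)$ be the total degree in $G_t$ of the nodes named $x$, and let $p_t=D_t/(2mt)$. Let $P_t$ be the law of the multiset of $m$ independent samples from $p_t$. Under preferential attachment, $P_t$ is the law of $\nu(t+1)$ given $G_t$. We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$".

**Lemma 1** (Names are well spread)**.** *Let $G\sim\mathcal{PA}(m;n)$ with $m\ge3$. Then w.o.p.:*

*(i) $\sum_xD_t(x)^{3/2}\le C_0t$ for all $\sqrt n\le t\le n$;*

*(ii) at most $n^\delta$ nodes share their name with another node.*

*Proof.* We use the following estimate three times. Fix $a\in(0,1)$. Let $Z_t\ge0$ be adapted, and suppose that, from time $s$ until a stopping time,

$$\mathbb E[Z_{t+1}\mid G_t]\le(1+a/t)Z_t+\beta_t,\qquad|Z_{t+1}-Z_t|\le\gamma_t,$$

with $\beta_t,\gamma_t\ge0$ deterministic. Divide by $\prod_{u<t}(1+a/u)=\Theta(t^a)$ and apply Azuma's inequality. This shows that w.o.p., for all $t\le n$ from $s$ up to the stopping time,

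$$Z_t=O(t^a)\Big[\frac{Z_s}{s^a}+\sum_{u<t}\frac{\beta_u}{u^a}+\log n\Big(\sum_{u<n}\frac{\gamma_u^2}{u^{2a}}\Big)^{1/2}\Big].\tag{3}$$

The increment $D_{t+1}-D_t$ is nonnegative, has total mass $2m$, and has conditional mean $m(p_t+P_t)$. Put $X_t=\|D_t\|_2$ and $\kappa_t=\|P_t\|_2/\|p_t\|_2$. Then $|X_{t+1}-X_t|\le2m$, and by Cauchy–Schwarz,

$$\mathbb E[X_{t+1}^2\mid G_t]\le\Big(1+\frac{1+\kappa_t}t\Big)X_t^2+4m^2.$$

All degrees are at least $m$, so $X_t^2\ge2m^2t$. By Jensen's inequality,

$$\mathbb E[X_{t+1}\mid G_t]\le\Big(1+\frac{1+\kappa_t}{2t}\Big)X_t+\frac{2m}{\sqrt t}.\tag{4}$$

Let $Q=\|p_t\|_2^2$. Viewing multisets as sums of unit vectors, $P_t$ is the convolution power $p_t^{*m}$. Convolving with a probability measure does not increase the $\ell^2$ norm. Using also $\sum_xp_t(x)^4\ge Q^3$, we get

$$\begin{aligned}\|P_t\|_2^2&\le\|p_t^{*2}\|_2^2=2Q^2-\sum_xp_t(x)^4\le2Q^2-Q^3,\\ \|P_t\|_2^2&\le\|p_t^{*3}\|_2^2\le6Q^3.\end{aligned}\tag{5}$$

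Distinct nodes with the same name are not adjacent, since a name is nested more deeply than those of its parents. Hence $D_t(x)\le m(t+1)$. For $t\ge2$ this gives $Q\le3/4$, and so $\kappa_t^2\le Q(2-Q)\le15/16$.

By (4), we may apply (3) with $a=0.99$ and $s=2$. It gives $X_t=O(t^{0.99}\log n)$ w.o.p. Therefore $\kappa_t\le\sqrt{2Q}=O(1/\log n)$ for all $t\ge s_1:=\lceil\log^{200}n\rceil$.

Let $\eta=\min(\delta,1/8)/8$. Apply (3) again with $a=1/2+\eta$ and $s=s_1$, stopping when $\kappa_t>2\eta$. For $t\le s_1$ use $X_t\le2mt$. Together with (5), this shows that w.o.p., for all $t\le n$,

$$X_t\le n^{2\eta}\sqrt t,\qquad\|P_t\|_2\le n^{6\eta}t^{-3/2}.\tag{6}$$

From now on we stop when (6) first fails.

Node $t+1$ repeats an existing name with conditional probability at most $\sqrt t\,\|P_t\|_2\le n^{6\eta}/t$. The number $N$ of repeats before stopping thus satisfies $\mathbb E2^N\le\exp(n^{6\eta}(1+\ln n))$. So $N\le n^{7\eta}$ w.o.p. At most $2N$ nodes share a name, which proves (ii).

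For (i), let $Y_t=\sum_xD_t(x)^{3/2}$. We use $(D+\xi)^{3/2}\le D^{3/2}+\frac32D^{1/2}\xi+\xi^{3/2}$ and $\sum_xD_t(x)^{1/2}P_t(x)\le\sqrt{2mt}\,\|P_t\|_2$. These give

$$\mathbb E[Y_{t+1}\mid G_t]\le\Big(1+\frac3{4t}\Big)Y_t+O\Big(1+\frac{n^{6\eta}}t\Big),\qquad|Y_{t+1}-Y_t|=O(n^\eta t^{1/4}).$$

By (3) with $s=1$, w.o.p. $Y_t=O(t+t^{3/4}n^{6\eta})$. This is $O(t)$ for $t\ge\sqrt n$. □

*b) An invisible channel:* Call the elements $t_1<\dots<t_r$ of $T$ that exceed $\sqrt n+1$ *active*. The remaining members imitate honest nodes. For a constant $C_1$ chosen below, put

$$b_i=\lfloor m\log t_i-\log n\rfloor-C_1>0,\qquad r_0=\lceil(m+18)\log n\rceil.$$

**Lemma 2** (Channel)**.** *Let each word $w_i\in\{0,1\}^{b_i}$ be any function of $G_{t_i-1}$ and of an auxiliary key $K'$. Using a further independent key, the members can choose their parents so that:*

*(i) $G\sim\mathcal{PA}(m;n)$, and $G$ is independent of $K'$;*

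*(ii) with probability $1-O(n^{-2})$, a decoder that sees only the key and the set of names in $G$ recovers $w_i$ and $\nu(t_i)$ for all $i\le r-r_0$.*

*Encoding and decoding take expected polynomial time.*

*Proof.* The key contains an independent exponential variable $\zeta(\omega)$ of mean 1 for each finite sequence $\omega$ of (word, name) pairs. Let $\omega_i$ be the true sequence $((w_q,\nu(t_q)))_{q\le i}$.

At time $t_i$, write $P=P_{t_i-1}$. The member chooses the name $x$ in the support of $P$ that minimizes

$$\zeta(\omega_{i-1},(w_i,x))/P(x).$$

For each element of the multiset $x$, it then independently picks a parent with that name, with probability proportional to degree, using spare randomness in the key.

The table entries with $i$ pairs have not been read before. So, given the past and $K'$, the minimizer has law $P$, and the minimum $W_i$ is an independent exponential variable of mean 1. The parents therefore have the preferential attachment law, which proves (i).

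For a sequence $\omega$ of $i$ pairs, set $\lambda(\omega)=\max(1,t_i^m\zeta(\omega))$. We have $\zeta(\omega_i)=W_iP(\nu(t_i))$. Hence, whenever the bound of Lemma 1(i) holds at time $t_i-1$,

$$\begin{aligned}\mathbb E[\lambda(\omega_i)^{1/2}\mid\text{past}]&\le1+t_i^{m/2}\sum_xP(x)^{3/2}\\&\le1+t_i^{m/2}\sqrt{m!}\,\Big(\sum_xp_{t_i-1}(x)^{3/2}\Big)^m\le\Lambda,\end{aligned}\tag{7}$$

for a constant $\Lambda=\Lambda(m)$. We take $C_1=\lceil\log(4\Lambda^4)\rceil$, so that $n2^{b_i}\le t_i^m/(4\Lambda^4)$.

A *candidate* is a sequence $\omega'$ of at most $r$ pairs, whose $q$th pair consists of a word of length $b_q$ and a name occurring in $G$. Write $\omega'_q$ for its first $q$ pairs. Call it *plausible* if, for all $0\le i<j$ up to its length,

$$\prod_{q=i+1}^j\lambda(\omega'_q)\le n^8\Lambda^{2(j-i)}.\tag{8}$$

Prefixes of plausible candidates are plausible. The decoder lists all plausible candidates by breadth-first search and returns one of length $r$.

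Consider first the true sequence. By (7) and Markov's inequality, the probability that Lemma 1(i) holds but (8) fails for a given $(i,j)$ is at most $n^{-4}$. So $\omega_r$ is plausible with probability $1-O(n^{-2})$.

Now condition on the whole growth process, including all table entries it has read. Consider a candidate of length $j$ whose first wrong pair is the $i$th. The entries $\zeta(\omega'_q)$ for $i<q\le j$ were never read, so they are still independent exponentials, and

$$\mathbb E\,\lambda(\omega'_q)^{-2}\le\int_0^\infty\max(1,t_q^mu)^{-2}\,du=2t_q^{-m}.$$

By Markov's inequality, this candidate is plausible with probability at most $n^{16}\prod_{q=i+1}^j(2\Lambda^4t_q^{-m})$. There are at most $n^m\prod_{q=i+1}^j(n2^{b_q})$ such candidates. So the expected number of plausible ones is at most

$$n^{m+16}\,2^{-(j-i)}.$$

Summing over $i\le r-r_0$ with $j=r$ proves (ii). Summing over all $i$ and $j$ shows that the expected number of plausible candidates is polynomial. Each has at most $n^m$ extensions, and each member examines at most $n^m$ names, which gives the time bound. □

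*c) Scheduling:* Early members have less capacity than late ones, so we pass the messages through a queue. Let $\epsilon=k/n$. Choose an integer $L$ with $n^\delta\le L\le n/8$, and let $J=\lfloor n/L\rfloor-2$. For $1\le j\le J$, *window $j$* is the interval $((j-1)L,jL]$. Let $\ell_j$ be the number of its times that are not active. By balance, $\ell_j\ge L/2$.

Just after time $jL$, a bit string called *record $j$*, computed from $G_{jL}$ and $K'$, joins the queue. The word $w_i$ consists of the next $b_i$ bits of the queue, padded with zeros if it runs out. The lengths of the records are fixed in advance, so the estimator can parse the words.

**Lemma 3** (Delivery)**.** *Let $C_2=12m+2C_1$ and $\epsilon\ge2/\log n$. If each record $j$ has at most $\ell_j(\theta\log n-C_2)$ bits, then all $J$ records are contained in the words $w_i$ with $i\le r-r_0$.*

*Proof.* Let $n'=(J+1)L$, so that $3n/4\le n'\le n-L$. At least $L/\log n\ge r_0$ active times follow $n'$. It is therefore enough to show that record $J$ is complete by time $n'$. Suppose that it is not.

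Let $u$ be the last active time up to $n'$ at which padding was used, or $u=1$ if there is none. All records with $jL<u$ were complete at time $u$, so $i:=\lceil u/L\rceil\le J$. The words sent during $(iL,n']$ consist of bits of records $i,\dots,J$ and do not exhaust them.

The intervals $(iL,n']$ and $((i-1)L,JL]$ have the same length $N\ge L$. If either meets $[1,\sqrt n+1]$, then $N\ge n/2$. By balance, the number of active times in each is therefore within $2N/\log n$ of $\epsilon N$.

The average of $\log(n/t)$ over $(iL,n']$ is at most its average over $[1,n']$, which is at most $\log(4/3)+\log e<2$. Since $b_q\ge(m-1)\log n-m\log(n/t_q)-C_1-1$, the words in question hold at least

$$N\big(\epsilon(m-1)\log n-4m-C_1\big)$$

bits. On the other hand, $(1-\epsilon)\theta=\epsilon(m-1)$ and $\theta\le m$. So records $i,\dots,J$ have total length at most

$$N\Big(1-\epsilon+\frac2{\log n}\Big)(\theta\log n-C_2)\le N\big(\epsilon(m-1)\log n+2m-C_2/2\big).$$

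The two bounds are equal, a contradiction. □

*d) The records:* Let $B_j$ be the set of names of the non-active nodes in window $j$. The coalition does not know the names of future nodes, so record $j$ will only separate $B_j$ from the other names seen so far.

For each $j$ and each name $x$, the key $K'$ contains independent uniform values $g_j(x)\in[n]$ and $\rho_j(x)\in\mathbb F_2^{4L}$. Let $F_j\supseteq B_j$ be the set of names $x$ in $G_{jL}$ with $g_j(x)\in g_j(B_j)$. Record $j$ consists of the set $g_j(B_j)$ and a vector $\alpha_j\in\mathbb F_2^{4L}$ such that

$$\langle\alpha_j,\rho_j(x)\rangle=I[x\in B_j]\quad\text{for all }x\in F_j.\tag{9}$$

If there is no solution, we put $\alpha_j=0$.

By Lemma 2(i), $K'$ is independent of $G$. Given $G$ and the values of $g_j$ on $B_j$, each other name in $G_{jL}$ enters $F_j$ independently with probability at most $L/n$. By the Chernoff bound, $|F_j|\le3L$ except with probability $e^{-L/3}$. In that case the vectors $\rho_j(x)$, $x\in F_j$, are linearly independent except with probability $2^{-L}$. So w.o.p. (9) is solvable for every $j$.

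There are at most $(en/\ell_j)^{\ell_j}$ subsets of $[n]$ of size at most $\ell_j$, and we send $g_j(B_j)$ by its rank among them. Since $\ell_j\ge L/2$, the record needs at most

$$\ell_j(\log(n/L)+11)\tag{10}$$

bits. It can be computed in polynomial time.

Say that record $j$ *accepts* $x$ if $g_j(x)\in g_j(B_j)$ and $\langle\alpha_j,\rho_j(x)\rangle=1$. By (9), it accepts every name in $B_j$ and no other name in $G_{jL}$.

*e) Proof of part (a):* Take $L=\lceil2^{C_2+11}n^{1-\theta}\rceil\ge n^\delta$. If $L>n/8$, the members imitate honest nodes, and any estimator has $d_a\le8nL$. Otherwise $\theta\log n\ge C_2$, which implies $\epsilon\ge2/\log n$, and (10) meets the hypothesis of Lemma 3. We work on the event that the conclusions of Lemmas 1 and 2(ii) hold and that every system (9) is solvable. It has probability $1-O(n^{-2})$ and does not involve $\pi$.

The estimator decodes the records and gives each node an estimated time:

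1. If its name is the decoded $\nu(t_i)$ for some $i\le r-r_0$, the estimate is $t_i$.
2. Otherwise it is $jL$, where $j$ is the *last* record that accepts its name.
3. If no record accepts it, the estimate is $n$.

It then sorts the nodes by these estimates, breaking ties arbitrarily.

Call a node *regular* if it arrived by time $JL$ and its name is unique. At most $3L+n^\delta\le4L$ nodes are not regular. A regular active node receives its exact time. Any other regular node is accepted by the record of its own window and rejected by all later records.

So the estimate of every regular node $t$ lies in $[t,t+L)$, and two regular nodes at least $L$ apart are ordered correctly. Hence $d_a\le4Ln+Ln=O(n^{2-\theta})$.

*f) Proof of part (b):* Take $L=\lceil n^\delta\rceil$. Add to $K'$ independent uniform vectors $\rho'_j(x)\in\mathbb F_2^{\ell_j+\lceil\sqrt L\rceil}$. Those with $x\in B_j$ are linearly independent except with probability $2^{-\sqrt L}$.

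To each $x\in B_j$ associate the position in window $j$ of the first node there named $x$. For each of the $\lceil\log L\rceil$ bits of a position, append to record $j$ a vector whose inner product with $\rho'_j(x)$ is that bit, for all $x\in B_j$. The record now has at most $\ell_j(\log n+13)$ bits. Since $\theta-1\ge(mk-n)/n\ge mC/\log n$, Lemma 3 applies when $C$ is large.

The estimator finds the window of a non-active node as before, and then reads off its position. Every regular node now receives its exact time. To output a permutation, keep the estimates in $[n]$ that occur only once and fill in the rest arbitrarily. Each non-regular node spoils at most one regular node, so at most $8L$ times are wrong. □

### C. Proof of Theorem 3

We use the asymmetry theorem of Łuczak, Magner and Szpankowski [12, Theorem 1]: for fixed $m\ge3$, a graph $G\sim\mathcal{PA}(m;n)$ has $|\mathrm{Aut}(G)|=1$ with probability $1-o(1)$.

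We may assume that $k=\lceil n/m+Cn/\log n\rceil\le n/2$. For each possible labeled graph $H$ on at least $n-k$ and fewer than $n$ nodes, the key contains an independent multiset $K(H)$ of $m$ parents, sampled by preferential attachment in $H$. Each node $t>n-k$ takes the parents $K(G_{t-1})$. No entry is used twice, so the coalition is invisible.

The estimator searches for a labeling of the snapshot that gives a possible history in which the last $k$ nodes obey the key. The true labeling qualifies.

Condition on a graph $G$ satisfying Lemma 1(i), and consider a possible history $G'\ne G$ isomorphic to it. If $G'_{n-k}=G_{n-k}$, then $G'$ cannot obey the key, since the key determines all later steps. Otherwise $G'_{t-1}\ne G_{t-1}$ for all $t>n-k$. The entries $K(G'_{t-1})$ were then never read, and they keep their independent laws.

At these times the total degree is at least $mn$. So a given multiset $z$ of parents has probability at most $m!\,(mn)^{-m}\prod_{u\in z}d_u\le n^{-m}\prod_{u\in z}d_u$, where $d_u$ is the final degree of $u$. Each $u$ is chosen at most $d_u$ times. Hence $G'$ obeys the key with probability at most

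$$n^{-mk}\prod_ud_u^{d_u}\le n^{-mk}\exp\Big(\sum_ud_u^{3/2}\Big)\le n^{-mk}e^{C_0n},$$

because $\sum_ud_u^{3/2}\le\sum_xD_n(x)^{3/2}$.

There are at most $n^n$ graphs $G'$, and $n^{n-mk}e^{C_0n}\le2^{-mCn}e^{C_0n}=o(1)$ for large $C$. So with probability $1-o(1)$, every qualifying labeling produces $G$ itself. By asymmetry, only the true labeling does. □

## IV. Future directions

Several cases remain open. Our constructions need $m\ge3$, and we have not determined the Kendall $\tau$ risk when $k=(1+o(1))n/m$. We also do not know whether the estimator of Theorem 3 can be made efficient. Theorem 2(b) falls short of this by $O(n^\delta)$ nodes.

Our estimators also need the exact snapshot, since changing one edge can change the names of all descendants of a node. It would be useful to know how much edge noise a publisher must add to restore the $\Theta(n^2)$ bound against a coalition of a given size.
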